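# A Midpoint Analysis of Model Sensitivity in Private Aggregation of Teacher Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Private Aggregation of Teacher Ensembles (PATE), a student model is trained on labels that privacy noise may have flipped. The main theorem of Tran, Dinh, Beiter, and Fioretto [9] bounds the expected distance by which these flips move the student's parameters.

This paper proves that theorem with one chain of three inequalities, evaluated at the two trained models and their midpoint. The proof needs no lemma on strong convexity and no derivative of the loss. A variant halves the constant for binary labels, which is optimal. The paper also shows that the original bound extends to three classes and fails for four or more.

## 1 Introduction

Noise added for privacy can cost some groups more accuracy than others. For PATE [8], Tran et al. [9] trace this effect to the *model sensitivity*, the distance between the parameters learned from clean and from noisy votes. Their Theorem 1 bounds its expectation, and their discussion of regularization, ensemble size, and input norms starts from that bound.

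The original proof sets the gradients of two training objectives to zero and imports a lemma on the gradients of strongly convex functions. *Neither step is needed: it is enough that each trained model, on its own objective, does at least as well as the average of the two.*

The contributions are as follows:

1. A proof of the theorem, with its exact constant, that applies the definition of convexity once, to one objective, at one point.
2. Coverage of nondifferentiable losses, which the statement in [9] allows and its proof does not treat.
3. The optimal constant for every number of classes, and a correction to the second-moment bound in [9].

## 2 Related Work

Bounds on the movement of a regularized minimizer are usually obtained in one of three ways.

Chaudhuri et al. [4] combine stationarity, strong monotonicity of the gradient, and the Cauchy–Schwarz inequality. Tran et al. [9] follow this route, and the later conference version [10] restates the same bound. Gradient arguments remain in use in 2026, for example in [5, Lemma G.1] and [7, Lemma A.1].

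A second route first shows that a strongly convex objective grows quadratically away from its minimizer, and then compares this growth with a Lipschitz perturbation. See Bonnans and Shapiro [2, Proposition 4.32] and Mairal [6, Lemmas B.5 and B.6]. The growth property is a separate lemma, normally proved with a limit or a directional derivative.

The closest work is that of Bousquet and Elisseeff [3, Lemma 20], on the removal of one training sample. They move the two minimizers toward each other by a fraction $t$ and apply convexity at both new points. Bellet et al. [1, Lemma 2] derive such an inequality for similarity learning and then set $t=1/2$.

The comparison with intermediate points and the choice of the midpoint are due to these authors. The present proof merges the two points from the outset, which removes the interpolation inequality, and shows that what remains gives exactly the PATE bound. None of the results above is used in the proofs below.

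## 3 Preliminaries: Noisy Voting

Fix an ensemble of teachers, public samples $x_1,\dots,x_m$, and a label set $\mathcal Y$ of $C$ consecutive integers. The *clean label* $\hat y_i$ is the teachers' plurality vote on $x_i$, with ties broken by a fixed rule. The *noisy label* $\tilde y_i$ is the winner after independent $\mathcal N(0,\sigma^2)$ noise is added to each vote count. All expectations are over this noise.

**Definition 1 (Flipping probability).** For each sample $x_i$, let $p_i=\Pr[\tilde y_i\ne\hat y_i]$.

## 4 Problem Settings and Goals

Write $\ell_i(\theta,y)$ for the loss of the student with parameters $\theta\in\mathbb R^d$ on sample $x_i$ with label $y$.

**Definition 2 (Decomposable loss [9]).** The loss is *decomposable* if
$$\ell_i(\theta,y)=z(h_i(\theta))+c\,y\,h_i(\theta)$$
for some $z:\mathbb R\to\mathbb R$, some $c\in\mathbb R$, and real-valued scores $h_i(\theta)=h_\theta(x_i)$.

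As in [9], the scores are differentiable and $g_i=\sup_\theta\|\nabla h_i(\theta)\|$ is finite. A *convex* loss is one that is convex in $\theta$ for each label. Given $\lambda>0$, the clean and noisy objectives are
$$
\mathcal L(\theta)=\frac1m\sum_{i=1}^m\ell_i(\theta,\hat y_i)+\lambda\|\theta\|^2,
\qquad
\tilde{\mathcal L}(\theta)=\frac1m\sum_{i=1}^m\ell_i(\theta,\tilde y_i)+\lambda\|\theta\|^2 .
$$
Their minimizers are $\theta^\star$ and $\tilde\theta$. The goal is to bound $\mathbb E\|\tilde\theta-\theta^\star\|$.

## 5 Sensitivity Analysis: Roadmap

The proof in [9] works with averaged losses, as above, and with binary labels, since it takes $|\tilde y_i-\hat y_i|$ to be a Bernoulli variable. Section 6 gives the theorem under these same conventions.

The problem description in [9] instead displays a summed loss and allows $C$ classes. Section 7 shows how far the bound survives under that reading. All proofs are in Appendix A, and the proof of Theorem 1 stands alone.

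## 6 Student's Parameters

**Theorem 1 ([9, Theorem 1]).** *For binary labels and a convex, decomposable loss,*
$$
\mathbb E\|\tilde\theta-\theta^\star\|\le\frac{|c|}{m\lambda}\sum_{i=1}^m p_i\,g_i. \tag{1}
$$

The idea is to walk from $\theta^\star$ to $\tilde\theta$ in two equal steps, each of length $r/2$. **(1)** The first step cannot lower $\mathcal L$, because it starts at the minimizer. **(2)** By convexity and the regularizer, the second step then raises $\mathcal L$ by at least $\lambda r^2/2$. **(3)** That same step cannot raise $\tilde{\mathcal L}$, because it ends at $\tilde\theta$. The flipped labels must therefore cancel a rise that is quadratic in $r$. Their effect is at most linear in $r$, and this bounds $r$.

## 7 Label Properties

### 7.1 The impact of the number of classes $C$

Restoring the free parameter $t$ of [3] improves the constant, at the price of one limit.

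**Theorem 2.** *For a convex, decomposable loss and every outcome of the noise,*
$$
\|\tilde\theta-\theta^\star\|\le\frac{|c|}{2m\lambda}\sum_{i=1}^m|\tilde y_i-\hat y_i|\,g_i. \tag{2}
$$
*Consequently, for $C$ classes, (1) holds with its right side multiplied by $(C-1)/2$.*

Thus (1) holds as written for three classes, and with half the constant for two. The next result shows that no more is true in general.

**Proposition 1.** *For every $C\ge2$, the factor $(C-1)/2$ is optimal. In particular, (1) can fail whenever $C\ge4$. It can also fail for $C=2$ if the losses are summed rather than averaged.*

The examples are one-dimensional least-squares problems.

### 7.2 The impact of rare flips

Since (2) holds for each outcome, it can be squared before taking expectations.

**Corollary 1 (Theorem 2).** *For binary labels,*
$$
\mathbb E\|\tilde\theta-\theta^\star\|^2\le\frac{c^2}{4m\lambda^2}\sum_{i=1}^m p_i\,g_i^2. \tag{3}
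$$

Corollary 2 of [9] asserts the bound $\frac{c^2}{m\lambda^2}\sum_i p_i^2g_i^2$. That bound can fail when flips are rare, as the last example in Appendix A shows. Inequality (3) can replace it in the excessive-risk estimate [9, Theorem 3].

## 8 Discussion

The table lists what each route needs besides the bound on the label term and elementary algebra.

| Route | Intermediate result | Differentiates the loss? |
|---|---|---|
| Gradient [4, 9] | Stationarity and strong monotonicity | Yes |
| Growth [2, 6] | Quadratic growth at a minimizer | Not necessarily |
| Interpolation [1, 3] | An inequality for two moving points and all $t$ | No |
| Theorem 1 | None | No |

Relative to the first two routes, the proof removes the supporting convex analysis. Relative to the third, the saving is smaller: it is a shorter form of the same comparison, and no new stability principle is claimed.

An argument that only applies the definitions to function values cannot use fewer points. Convexity places no restriction on the values at two points. The optimality and Lipschitz inequalities between $\theta^\star$ and $\tilde\theta$ hold whenever the four objective values there are equal, however far apart the points are. A third point is therefore necessary.

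## 9 Conclusions

This paper derived the PATE sensitivity bound of [9] by comparing the clean and noisy students with their average. The argument covers every convex, decomposable loss, smooth or not. A variant gives the optimal constant for each number of classes and a valid second-moment bound.

## Appendix A: Missing Proofs

### A.1 The main theorem

**Theorem 1.** *For binary labels and a convex, decomposable loss,*
$$\mathbb E\|\tilde\theta-\theta^\star\|\le\frac{|c|}{m\lambda}\sum_{i=1}^m p_i\,g_i.$$

*Proof.* Fix the noisy labels. By decomposability and the mean value theorem,
$$
\Delta:=\mathcal L-\tilde{\mathcal L}=\frac cm\sum_i(\hat y_i-\tilde y_i)\,h_i
\quad\text{is Lipschitz with constant}\quad
K:=\frac{|c|}m\sum_i|\hat y_i-\tilde y_i|\,g_i .
$$
Let $r=\|\tilde\theta-\theta^\star\|$ and $\mu=(\theta^\star+\tilde\theta)/2$. Then
$$
\frac{\lambda r^2}{2}\;\le\;\mathcal L(\theta^\star)+\mathcal L(\tilde\theta)-2\mathcal L(\mu)\;\le\;\Delta(\tilde\theta)-\Delta(\mu)\;\le\;\frac{Kr}{2}.
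$$

- In the first inequality, the loss contributes a nonnegative amount by convexity, and the regularizer contributes $\lambda(\|\theta^\star\|^2+\|\tilde\theta\|^2-2\|\mu\|^2)=\lambda r^2/2$.
- The second is the sum of $\mathcal L(\theta^\star)\le\mathcal L(\mu)$ and $\tilde{\mathcal L}(\tilde\theta)\le\tilde{\mathcal L}(\mu)$, rearranged.
- The third holds because $\|\tilde\theta-\mu\|=r/2$.

Hence $r\le K/\lambda$. Take expectations and use $\mathbb E|\hat y_i-\tilde y_i|=p_i$. ∎

### A.2 The results of Section 7

The symbols $\Delta$, $K$, and $r$ keep their meaning. The Lipschitz bound on $\Delta$ did not use that the labels are binary.

**Theorem 2.** *For every outcome of the noise, $r\le K/(2\lambda)$. Consequently, for $C$ classes, (1) holds with its right side multiplied by $(C-1)/2$.*

*Proof.* For $0<t<1$, put $v=t(\tilde\theta-\theta^\star)$. Then
$$
2\lambda t(1-t)r^2\le\mathcal L(\theta^\star)+\mathcal L(\tilde\theta)-\mathcal L(\theta^\star+v)-\mathcal L(\tilde\theta-v)\le\Delta(\tilde\theta)-\Delta(\tilde\theta-v)\le Ktr .
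$$
For the first inequality, the two new points are convex combinations of $\theta^\star$ and $\tilde\theta$ with weights $(1-t,t)$ and $(t,1-t)$, so the loss contributes a nonnegative amount. The regularizer contributes $2\lambda(\langle\tilde\theta-\theta^\star,v\rangle-\|v\|^2)=2\lambda t(1-t)r^2$. The second inequality is the sum of $\mathcal L(\theta^\star)\le\mathcal L(\theta^\star+v)$ and $\tilde{\mathcal L}(\tilde\theta)\le\tilde{\mathcal L}(\tilde\theta-v)$, rearranged. The third is the Lipschitz bound.

Thus $2\lambda(1-t)r\le K$, and letting $t\to0$ gives (2). The last claim follows from $\mathbb E|\tilde y_i-\hat y_i|\le(C-1)p_i$. ∎

**Proposition 1.** *The factor $(C-1)/2$ is optimal for every $C\ge2$, and (1) can fail for $C=2$ if the losses are summed.*

*Proof.* Take $d=1$, $\mathcal Y=\{1,\dots,C\}$, and
$$\ell_i(\theta,y)=\tfrac12(\theta^2+C^2)-y\theta .$$
This loss is nonnegative, convex, and decomposable, with $h_i(\theta)=\theta$, $c=-1$, and $g_i=1$.

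Let $m=1$. The minimizer for label $y$ is $y/(1+2\lambda)$. Suppose $n+1$ teachers vote for $1$ and $n$ vote for $C$, so that $\hat y_1=1$. As $n\to\infty$ with $\sigma$ fixed, the probability that a label outside $\{1,C\}$ wins tends to $0$. The probability that $C$ wins tends to $q=\Pr[\mathcal N(0,2\sigma^2)>1]>0$. Therefore $p_1\to q$ and $\mathbb E r\to(C-1)q/(1+2\lambda)$. The ratio of the left side of (1) to its right side tends to
$$\frac{(C-1)\lambda}{1+2\lambda},$$
which approaches $(C-1)/2$ as $\lambda\to\infty$.

For summed losses, take $C=2$, $m=4$, and $\lambda=3$, and let every teacher vote for $1$ on every sample. All samples have the same flipping probability $p>0$. The minimizer for labels $y_1,\dots,y_4$ is $\sum_i y_i/10$, so $\mathbb E r=2p/5$. The right side of (1) is $p/3$, which is smaller. ∎

**Corollary 1.** *For binary labels, $\mathbb E r^2\le\frac{c^2}{4m\lambda^2}\sum_i p_ig_i^2$.*

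*Proof.* By (2) and the Cauchy–Schwarz inequality,
$$r^2\le\frac{c^2}{4m\lambda^2}\sum_i|\tilde y_i-\hat y_i|^2g_i^2 .$$
Take expectations and use $\mathbb E|\tilde y_i-\hat y_i|^2=p_i$. ∎

**Example.** Use the loss from Proposition 1 with $C=2$, $m=1$, $\lambda=1$, and unanimous teachers. Then $\mathbb E r^2=p_1/9$, whereas Corollary 2 of [9] would give $\mathbb E r^2\le p_1^2$. This is false for $0<p_1<1/9$, which holds for every sufficiently large ensemble.
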